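# A Short Proof of Feasibility for Euclidean Distance Matrix Optimization with Ordinal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean distance matrix optimization with ordinal constraints (EDMOC) places $n$ points in $r$ dimensions so that their distances respect a given ranking. Lu, Zhang and Li proved that it has a nontrivial feasible solution for every ranking when $r\ge n-2$. We prove this in a few lines: put the two points of the last-ranked pair at one coordinate vector, and give every other point a coordinate vector of its own. The argument needs no recursion, eigenvalue or perturbation. As a separate result, we show that the bound is sharp for every $n$, by exhibiting a ranking that has only the zero solution whenever $r<n-2$.

## 1 Introduction

A Euclidean distance matrix (EDM) records the squared distances $D_{ij}=\|x_i-x_j\|^2$ among points $x_1,\dots,x_n$. In nonmetric multidimensional scaling, a ranking of these distances is prescribed. With $m=n(n-1)/2$ and a loss function $f$, the resulting model EDMOC is

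$$
\begin{array}{ll}
\min_{D} & f(D)\\
\text{s.t.} & D \text{ is an EDM of embedding dimension at most } r,\\
& D_{i_1j_1}\ge D_{i_2j_2}\ge\cdots\ge D_{i_mj_m}.
\end{array}\tag{1}
$$

The zero matrix is always feasible. The main theorem of Lu, Zhang and Li [5, Theorem 2.11] says that for $r\ge n-2$ there is also a feasible matrix whose off-diagonal entries are not all equal. We know of three earlier arguments that give this conclusion.

In [5], two regular simplices are glued along a facet, and the two apexes receive the first-ranked pair. To show that the apexes are far enough apart, the authors derive a nonlinear recursion for circumradii and study its monotonicity and limit.

The theorem also follows from an older result of Guttman, which realizes every ranking in $\mathbb R^{n-2}$ with strict inequalities. Lingoes [4] gave a spectral proof of it. One shifts all squared dissimilarities by a constant, chosen from an extreme eigenvalue so that the doubly centered matrix is positive semidefinite and loses one more rank.

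Almendra-Hernández and Martínez-Sandoval [1, Proposition 9] proved the strict result geometrically. They perturb two regular simplices, realize both by Schoenberg's criterion, glue them by an isometry, and control the remaining distance by continuity.

The proof below uses a regular simplex with one vertex counted twice. This configuration is not new. It is the limit of the construction in [1, Proposition 9], and it is a discarded case in [1, Proposition 6]. The idea of merging the closest pair also appears in [5, Theorem 2.13], for special rankings of five points in the plane, and in [6, Observation 2.1], for graph edges that lie in no triangle. Our observation is that this configuration, with no perturbation, already proves the whole theorem of [5]. It does not give the strict inequalities of [1, 4], which (1) does not require.

Less is known for $r<n-2$. In [5], failure is illustrated only for $n=4$, $r=1$. For strict rankings, Bilu and Linial [2] showed that dimension about $n/2$ can be necessary. The lower bound $n-2$ was claimed in [1], but the proposed example was refuted in [7]. The recent paper [6] lists the question as open for $n\ge7$, and gives $\lfloor n/2\rfloor+1$ as the best general lower bound.

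**Our Contributions.**

- For $r\ge n-2$, we give the short proof (Theorem 2.3).
- For $r<n-2$, we give for every $n$ a ranking with only the zero solution (Theorem 2.4). This also settles the question on strict rankings. The short proof does not depend on this result.

Section 2 states the problem and contains the complete short proof. Section 3 concludes. The Appendix is needed only for Theorem 2.4.

**Notations.** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices. The coordinate vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, their sum is $e$, and $J=I-\frac1n ee^T$.

## 2 Feasibility of EDMOC

We recall the definitions of [5], translate them into statements about points, and then prove the theorem.

### 2.1 Statement of the Problem

Let $\Pi(n)$ be the set of all orderings $\pi=((i_1,j_1),\dots,(i_m,j_m))$ of the pairs $1\le i<j\le n$. Put

$$
E(r)=\{D\in\mathcal S^n \mid \operatorname{diag}(D)=0,\ -JDJ\succeq0,\ \operatorname{rank}(JDJ)\le r\}.
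$$

The feasible set of (1) is

$$
F(\pi,r)=\{D\in E(r)\mid D_{i_1j_1}\ge\cdots\ge D_{i_mj_m}\}.
$$

**Definition 2.1.** A matrix $D\in F(\pi,r)$ is *nontrivial* if two of its off-diagonal entries differ.

This can happen only when $n\ge3$, which we assume throughout.

### 2.2 Preliminary Property of EDMs

The following description of $E(r)$ is classical [8, 9]. The short proof uses only its "if" part.

**Proposition 2.2.** *A matrix $D$ belongs to $E(r)$ if and only if $D_{ij}=\|x_i-x_j\|^2$ for some points $x_1,\dots,x_n$ whose affine hull has dimension at most $r$.*

*Proof.* Given the points, let $X=[x_1,\dots,x_n]$ and $g_i=\|x_i\|^2$. Then $D=ge^T+eg^T-2X^TX$, so $-JDJ=2(XJ)^T(XJ)\succeq0$. The columns of $XJ$ are the points minus their centroid, so the rank of this matrix is the dimension of the affine hull.

Conversely, if $D\in E(r)$, write $-\frac12JDJ=X^TX$ with $X\in\mathbb R^{r\times n}$. The columns of $X$ satisfy $\|x_i-x_j\|^2=-\frac12(e_i-e_j)^TD(e_i-e_j)=D_{ij}$. ∎

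### 2.3 Main Results

**Theorem 2.3** ([5, Theorem 2.11])**.** *If $r\ge n-2$, then $F(\pi,r)$ contains a nontrivial matrix for every $\pi\in\Pi(n)$.*

*Proof.* Let $(a,b)$ be the last pair of $\pi$, and set

$$
x_b=e_a,\qquad x_i=e_i\quad(i\ne b).
$$

These points occupy only $n-1$ positions, so their affine hull has dimension at most $n-2\le r$. Their squared distances, listed in the order $\pi$, are $2,2,\dots,2,0$. This list is nonincreasing and not constant. ∎

**Remark.** Coincident points are allowed by Definition 2.1 and are used in [5] itself. The configuration built in the appendix of [5] happens to have distinct points, and it too can be written down directly. Relabel so that $(n-1,n)$ is the first pair. In $\mathbb R^{n-2}$, let $x_1,\dots,x_{n-2}$ be the coordinate vectors, and let $x_{n-1},x_n$ be the two points $(t,\dots,t)$ with

$$
t=\frac{1\pm\sqrt{n-1}}{n-2}.
$$

Each of these two points has squared distance $(n-2)t^2-2t+1=2$ from every coordinate vector. The list of squared distances is therefore $\frac{4(n-1)}{n-2},2,\dots,2$, which is positive, nonincreasing and not constant.

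The companion claim in [5], that only the zero solution may remain when $r<n-2$, rests on the following example.

**Example 2.1** ([5])**.** Let $n=4$, $r=1$ and

$$
D_{23}\ge D_{12}\ge D_{13}\ge D_{14}\ge D_{34}\ge D_{24}.
$$

A nonzero solution can be normalized so that $x_2=0$ and $x_3=1$, and then $x_1,x_4\in[0,1]$. The second and last inequalities give $x_4\le\frac12\le x_1$. The third and fourth give

$$
\tfrac12\ge1-x_1\ge x_1-x_4\ge1-x_4\ge\tfrac12 .
$$

Thus $x_1=x_4=\frac12$ and $x_1-x_4=\frac12$, which is impossible.

In fact such an example exists for every $n$. Let $\pi^*\in\Pi(n)$ be the ranking

$$
D_{12}\ \ge\ D_{23}\ge D_{13}\ \ge\ D_{34}\ge D_{24}\ge D_{14}\ \ge\ \cdots\ \ge\ D_{n-1,n}\ge\cdots\ge D_{1n}. \tag{2}
$$

It reads the upper triangle column by column, each column from the diagonal upward.

**Theorem 2.4.** *If points $x_1,\dots,x_n$ satisfy (2) and are not all equal, then $x_1,\dots,x_{n-1}$ are affinely independent. Hence $F(\pi^*,r)=\{0\}$ whenever $r<n-2$.*

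The proof is given in the Appendix.

**Corollary 2.5.** *For every $n\ge3$, the least dimension in which every ranking in $\Pi(n)$ can be realized with strict inequalities is $n-2$.*

*Proof.* Every ranking has a strict realization in $\mathbb R^{n-2}$, by [4] or [1, Proposition 9]. By Theorem 2.4, $\pi^*$ has none in a lower dimension. ∎

**Remark.** For $n=5$ and $r=2$, it is asked in [5, Remark 2.15] whether a nontrivial solution must exist when the last pair meets both the first pair and the next-to-last pair. For $\pi^*$ these pairs are $(1,5)$, $(1,2)$ and $(2,5)$ respectively, so the answer is no.

## 3 Conclusions

Nontrivial feasibility of EDMOC for $r\ge n-2$ is witnessed by a matrix with entries $0$ and $2$ that depends only on the last pair of the ranking. Combined with Theorem 2.4, this shows that every ranking has a nontrivial solution if and only if $r\ge n-2$.

## Appendix: Roadmap and Proof of Theorem 2.4

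The *circumcenter* of affinely independent points is the unique point of their affine hull that is equidistant from them. We add the points one at a time and track the circumcenter. If a new point fell in the affine hull of its predecessors, the distances to the following point would force it to lie on or outside their circumsphere. Lemma A.1 rules this out.

Circumcenters, bisectors and cones generated by consecutive differences were used for a bipartite version of the problem in [7, Lemmas 4 and 5]. The first step of our lemma is the standard argument on pairwise obtuse vectors, as in [3, §10.1].

We first fix notation. Let $x_1,\dots,x_k$, with $k\ge2$, be affinely independent with circumcenter $0$. Their affine hull is then a linear subspace $L$, and they have a common norm $\rho>0$. For a further point $z$, let $p$ be its orthogonal projection onto $L$, and put

$$
v=p-z,\qquad \delta=\|z\|^2-\rho^2 .
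$$

Since $v\perp L$ and $\langle v,z\rangle=-\|v\|^2$, the points $q(t)=-tv$ satisfy

$$
\|q(t)-x_i\|^2-\|q(t)-z\|^2=2t\|v\|^2-\delta\qquad(i\le k). \tag{3}
$$

Hence, if $v\ne0$, the circumcenter of $x_1,\dots,x_k,z$ is

$$
q(t_1)=-t_1v,\qquad t_1=\frac{\delta}{2\|v\|^2}. \tag{4}
$$

**Lemma A.1.** *Suppose that $\delta\ge0$ and that, for all distinct $i,j\le k$,*

$$
\langle x_i,x_j\rangle<0,\qquad 0<\|z-x_j\|\le\|x_i-x_j\|.
$$

*Then $v\neq0$, and the circumcenter of $x_1,\dots,x_k,z$ has a positive barycentric coordinate on each of $x_1,\dots,x_k$.*

*Proof.* Write $0=\sum_j w_jx_j$ with $\sum_j w_j=1$, and set

$$
s=\sum_{w_j>0}w_jx_j=\sum_{w_i\le0}|w_i|x_i .
$$

The inner product of the two expressions is at most $0$, so $s=0$. An index $i$ with $w_i\le0$ would give $\langle s,x_i\rangle<0$ by the first expression. Thus every $w_j$ is positive.

Now write $p=\sum_j\lambda_jx_j$ with $\sum_j\lambda_j=1$. Then

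$$
q(t)=\sum_j(w_j-t\lambda_j)x_j+tz, \tag{5}
$$

and the coefficients sum to $1$. Let $t_0=\min\{w_j/\lambda_j\mid\lambda_j>0\}>0$, and let $i$ attain the minimum. At $t=t_0$, (5) is a convex combination with weight zero on $x_i$ and positive weight on $z$.

The function $y\mapsto\|y-x_i\|^2-\|y-z\|^2$ is affine. By hypothesis, it is nonnegative at each $x_j$ with $j\ne i$ and positive at $z$. It is therefore positive at $q(t_0)$, and (3) gives

$$
2t_0\|v\|^2>\delta\ge0 .
$$

So $v\ne0$ and $0\le t_1<t_0$. Consequently $w_j-t_1\lambda_j>0$ for every $j$. ∎

**Proof of Theorem 2.4.** We use two consequences of (2), valid for every $l\le n$:

$$
D_{1l}\le D_{2l}\le\cdots\le D_{l-1,l}, \tag{6}
$$

$$
D_{hl}\le D_{ij}\qquad(h,i,j<l,\ i\ne j). \tag{7}
$$

The points $x_1,\dots,x_{n-1}$ are distinct, since otherwise (7) with $l=n$ would make every point equal to $x_n$.

Put $u_i=x_i-x_{i+1}$. Let $L_k$ be the span of $u_1,\dots,u_{k-1}$, and let $C_k$ be the cone of their nonnegative combinations. We prove the following by induction for $2\le k\le n-1$.

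- **(a)** The points $x_1,\dots,x_k$ are affinely independent, and $C_k$ contains an orthogonal basis of $L_k$.
- **(b)** Their circumcenter $c_k$ satisfies $c_k-x_k=\sum_{i<k}\alpha_iu_i$ with all $\alpha_i>0$.

For $k=2$, both hold because $u_1\ne0$ and $c_2-x_2=\frac12u_1$.

Assume (a) and (b) for some $k\le n-2$. Translate so that $c_k=0$, and use the notation $\rho,p,v,\delta$ above with $L=L_k$ and $z=x_{k+1}$. The distance hypothesis of Lemma A.1 holds by (7) and the distinctness of $x_1,\dots,x_{k+1}$.

*Step 1: consequences of the ranking.* By (6),

$$
2\langle z,u_i\rangle=D_{i+1,k+1}-D_{i,k+1}\ge0\qquad(i<k). \tag{8}
$$

So $z$ has a nonnegative inner product with every vector of $C_k$. Expanding $p$ in the orthogonal basis from (a) shows that $p\in C_k$. Together with (b), this gives

$$
v=p+(-x_k)+u_k=\sum_{i\le k}\beta_iu_i,\qquad\text{with all }\beta_i>0\text{ and }\beta_k=1. \tag{9}
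$$

Next, for distinct $i,j\le k$, (7) gives

$$
2\rho^2-2\langle x_i,x_j\rangle=D_{ij}\ge D_{k,k+1}=2\rho^2+\delta-2\langle z,x_k\rangle .
$$

Substituting (b), we obtain

$$
-2\langle x_i,x_j\rangle\ \ge\ \delta+2\sum_{h<k}\alpha_h\langle z,u_h\rangle. \tag{10}
$$

By (8), the sum in (10) is nonnegative, and it vanishes only if $p=0$.

*Step 2: (a) holds for $k+1$.* Suppose that $v=0$. The point $x_{k+2}$ exists because $k\le n-2$. By (6) and (9),

$$
\begin{aligned}
0&\le\sum_{i\le k}\beta_i\,(D_{i+1,k+2}-D_{i,k+2})\\
&=\sum_{i\le k}\beta_i\left(\|x_{i+1}\|^2-\|x_i\|^2\right)+2\langle x_{k+2},v\rangle=\delta .
\end{aligned}
$$

Hence $\|p\|=\|z\|\ge\rho>0$, and the right side of (10) is positive. Lemma A.1 now gives $v\ne0$, a contradiction.

Therefore $v\ne0$, so $x_1,\dots,x_{k+1}$ are affinely independent. The vector $v$ is orthogonal to $L_k$ and lies in $C_{k+1}$ by (9). It extends the orthogonal basis as required.

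*Step 3: (b) holds for $k+1$.* If $\delta\le0$, then $c_{k+1}$ is a nonnegative multiple of $v$ by (4), so $c_{k+1}\in C_{k+1}$. Thus

$$
c_{k+1}-x_{k+1}=c_{k+1}+\sum_{i<k}\alpha_iu_i+u_k
$$

has a positive coefficient on each of $u_1,\dots,u_k$.

If $\delta>0$, the right side of (10) is positive, so Lemma A.1 applies. The barycentric coordinates $a_1,\dots,a_k$ of $c_{k+1}$ on $x_1,\dots,x_k$ are then positive, and

$$
c_{k+1}-x_{k+1}=\sum_{j\le k}a_j(x_j-x_{k+1})=\sum_{i\le k}(a_1+\cdots+a_i)\,u_i .
$$

This completes the induction. Statement (a) for $k=n-1$ is the first assertion of the theorem, and the second follows from Proposition 2.2. ∎

## References

Statement numbers for [1], [5], [6] and [7] refer to the arXiv versions.

[1] V. H. Almendra-Hernández and L. Martínez-Sandoval. On prescribing total orders and preorders to pairwise distances of points in Euclidean space. *Computational Geometry*, 107:101898, 2022. arXiv:2111.08895.

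[2] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 95:283–299, 2005.

[3] J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer, 1972.

[4] J. C. Lingoes. Some boundary conditions for a monotone analysis of symmetric matrices. *Psychometrika*, 36:195–203, 1971.

[5] S. Lu, M. Zhang, and Q. Li. Feasibility and a fast algorithm for Euclidean distance matrix optimization with ordinal constraints. arXiv:2006.12128, 2020.

[6] G. L. Maldonado, L. Martínez-Sandoval, M. Raggi, and E. Roldán-Pensado. Disconnected graphs and extremal bounds for realizable distance orders. arXiv:2608.15853, 2026.

[7] G. L. Maldonado, E. Roldán-Pensado, and M. Raggi. Total orders realizable as the distances between two sets of points. *Discrete Applied Mathematics*, 378:755–761, 2026. arXiv:2304.05535.

[8] I. J. Schoenberg. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36(3):724–732, 1935.

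[9] G. Young and A. S. Householder. Discussion of a set of points in terms of their mutual distances. *Psychometrika*, 3(1):19–22, 1938.
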